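\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\St}{\mathcal S}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\boldsymbol{\xi}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\pphi}{\boldsymbol{\phi}}
\newcommand{\Pphi}{\boldsymbol{\Phi}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\fgen}{f_{\mathsf{gen}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

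\title[Stress Probabilities as a Survival Function]
{Stress Probabilities as a Survival Function:
A Short Proof of the Tail-Preservation Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gupta and Deo proved that a generator of heavy-tailed risk factors reproduces every regular joint-stress probability to first order exactly when it preserves the limiting tail measure. We give a short, self-contained proof. For necessity, we exhibit $d+1$ positive losses from which the $d$ risk factors can be recovered linearly. Their stress probabilities form a joint survival function, so inclusion--exclusion replaces the compactness argument, case analysis and separation lemma of the original proof. For sufficiency, we enclose the stress region between two regions defined by homogeneous losses. The same enclosure gives short proofs of the reverse-stress limit theorem and of the total-variation rate for the SSGEN generator.
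\end{abstract}

\maketitle

\section{Introduction}
A stress-scenario generator is used on events for which there is little or no data. Its output is therefore hard to validate directly, and one would like a structural property that guarantees its accuracy.

Let $\XX$ be a heavy-tailed vector of risk factors in $\R^d$, and let $L_1,\ldots,L_K$ be losses. A generator supplies a vector $\XX_u$ for use at stress level $u$. It is accurate to first order on $\J\subseteq[K]$ if
\begin{equation}\label{eq:intro}
\PP\bigl(L_j(\XX_u)\ge u,\ j\in\J\bigr)\sim
\PP\bigl(L_j(\XX)\ge u,\ j\in\J\bigr),\qquad u\to\infty .
\end{equation}
The main result of \citet{GD}, their Proposition~1, states that \eqref{eq:intro} holds for all regular asymptotically homogeneous losses if and only if $\XX_u$ and $\XX$ have the same limiting tail measure.

Their proof of necessity is indirect. It treats unbounded mass and mass escaping to infinity as two separate cases. In the remaining case it metrizes the space of tail measures, extracts a subsequential limit by a compactness theorem, and applies a separation lemma for the regions above continuous radial graphs. Their proof of sufficiency combines set convergence with truncation to large balls. This raises two questions:
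\begin{enumerate}
\item[\textbf{(Q1)}] \textbf{An explicit test:} Can the tail measure be read directly from the stress probabilities of one fixed system of losses?
\item[\textbf{(Q2)}] \textbf{A global comparison:} Can a stress region be compared with its limit on the whole space, without truncation?
\end{enumerate}
Both answers are yes, and together they prove the criterion. Our contributions are as follows.

\smallskip
\noindent\textbf{i) Necessity from one system of losses:}
For \textbf{(Q1)} we take
\begin{equation}\label{eq:T}
T_0(\zz)=\|\zz\|,\qquad T_j(\zz)=2\|\zz\|+z_j,\quad j=1,\ldots,d.
\end{equation}
Each loss is at least $\|\zz\|$, so the system is regular on any state cone and for any thresholds. As the thresholds vary, its stress probabilities give the joint survival function of $T=(T_0,\ldots,T_d)$. Since $z_j=T_j-2T_0$, convergence of that function forces convergence to the tail measure.

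\smallskip
\noindent\textbf{ii) Sufficiency from a homogeneous envelope:}
For \textbf{(Q2)}, let $H$ be the minimum of the limiting losses. The scaled stress region eventually lies between $\{H-\varepsilon\|\cdot\|\ge1\}$ and $\{H+\varepsilon\|\cdot\|\ge1\}$. The tail measure of the gap vanishes with $\varepsilon$. This gives \eqref{eq:intro} and convergence of the conditional laws in one step.

\smallskip
\noindent\textbf{iii) The accompanying theorems:}
Our two preliminary lemmas also yield Theorems~1--3 of \citet{GD}: population validity of SSGEN, convergence of reverse-stress solutions, and the data-driven rate in total variation. We do not revisit their Theorem~4, on rates for reverse-stress solutions.

\subsection{Literature Review and Positioning}
Three strands of work bear on our arguments.

\smallskip
\paragraph{\textbf{i) Stress-law generation.}}
The framework and the results reproved here are due to \citet{GD}, and SSGEN was introduced in \citet{GDconf}. We know of no other proof of their criterion. We keep three of their ideas: approximating the stress region from inside and outside, dilating a point to make it feasible, and separating bias from estimation error. We add the test system \eqref{eq:T}, the global envelope, and a shorter route to the total-variation bound.

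\smallskip
\paragraph{\textbf{ii) Characterizations of regular variation.}}
The mode of convergence is that of \citet{HL}. For nonnegative vectors, characterizations through distribution functions and through max- and min-linear combinations are classical; see \citet[Sections~2.3 and~4.5]{Resnick}. They are the closest antecedents of our proof, and \eqref{eq:T} serves to move an arbitrary cone into the open positive orthant. The passage from orthants to boxes to open sets is the standard argument for distribution functions \citep[Section~2]{Billingsley}, and we write it out in full. Tail asymptotics for exactly homogeneous losses are also well known \citep[Proposition~2.5]{JNS}. By contrast, single linear losses do not always determine the tail measure; see \citet{BL}.

\smallskip
\paragraph{\textbf{iii) Densities and optimizers.}}
Regularly varying densities were studied by \citet{dHR}. Total-variation rates for univariate threshold exceedances appear in \citet{PR}. Our reverse-stress proof is a direct form of the usual argument for convergence of maximizers \citep[Chapter~7]{RW}.

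\smallskip
These works are cited for credit only. The proofs use elementary analysis and measure theory, and no result from the works above. Table~\ref{tab:map} matches our statements with the original ones.

\begin{table}[ht]
\centering\small
\caption{Results proved here. All use Assumption~\ref{as:rv}.}\label{tab:map}
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{In \citet{GD}} & \textbf{Further conditions}\\
\midrule
Theorem~\ref{thm:main} (main result) & Proposition 1, Corollary 1 & Definition~\ref{def:loss}\\
Theorem~\ref{thm:splice} & Theorem 1 & None\\
Theorem~\ref{thm:rst} & Theorem 2 & Definitions~\ref{def:loss} and~\ref{def:dens}\\
Theorem~\ref{thm:rate} & Theorem 3 & Definition~\ref{def:loss}, Assumption~\ref{as:rates}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\textbf{Paper Outline}}
Section~\ref{sec:setup} gives the model and two lemmas. Section~\ref{sec:main} states the criterion and applies it to SSGEN. Sections~\ref{sec:rst} and~\ref{sec:rate} treat reverse stress testing and estimation. All proofs are in the Appendix. The main theorem needs only its first three proofs.

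\smallskip
\paragraph{\textbf{Notation}}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are componentwise. Unless a degree is given, \emph{homogeneous} means positively homogeneous of degree one. Weak convergence is denoted by $\Rightarrow$, and $\TV(M,N)=\sup_B|M(B)-N(B)|$. The Pareto law $\Par_\alpha$ has density $\alpha r^{-(\alpha+1)}$ on $(1,\infty)$.

\section{Problem Setup and Modeling Assumptions}\label{sec:setup}
All risk-factor vectors take values in a closed cone $\E\subseteq\R^d$. Interiors and boundaries of subsets of $\E$ are taken relative to $\E$. The true vector $\XX\sim P$ has a Lebesgue density $f$, so $\E$ has positive Lebesgue measure. Write $R=\|\XX\|$, $\Pphi=\XX/R$ and $\Theta=\{\pphi\in\E:\|\pphi\|=1\}$.

\begin{assumption}[\textbf{Regularly varying density}]\label{as:rv}
The density $f$ is continuous on $\E$ outside some ball. There are $s>0$ and $\varphi^\star:\E\setminus\{\mathbf0\}\to(0,\infty)$ such that $t^{s+d}f(t\zz)\to\varphi^\star(\zz)$ as $t\to\infty$, uniformly on compact subsets of $\E\setminus\{\mathbf0\}$.
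\end{assumption}

The \emph{limiting tail measure} and the relative error beyond radius $t$ are
\[
\nu^\star(d\zz):=\varphi^\star(\zz)\,d\zz,\qquad
\eta_t:=\sup_{\xx\in\E,\ \|\xx\|>t}\left|\frac{f(\xx)}{\varphi^\star(\xx)}-1\right|.
\]
A \emph{continuity set} is a Borel set $B\subseteq\E$ with $\mathbf0\notin\operatorname{cl}B$ and $\nu^\star(\partial B)=0$.

\begin{lemma}[\textbf{The tail measure}]\label{lem:tail}
Under Assumption~\ref{as:rv}:
\begin{enumerate}
\item[(i)] $\varphi^\star$ is continuous and homogeneous of degree $-(s+d)$, and $\eta_t\to0$. In polar coordinates, $d\nu^\star=r^{-(s+1)}\varphi^\star(\pphi)\,dr\,d\pphi$.
\item[(ii)] $u^s\PP(u^{-1}\XX\in B)\to\nu^\star(B)<\infty$ for every Borel set $B$ with $\mathbf0\notin\operatorname{cl}B$.
\item[(iii)] If $h:\E\to\R$ is continuous and homogeneous, then $\nu^\star(h=1)=0$ and $\{h\ge1\}$ is a continuity set.
\end{enumerate}
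\end{lemma}

\begin{definition}[\textbf{Regular loss systems}]\label{def:loss}
Measurable losses $L_1,\ldots,L_K:\E\to\R$ are \emph{asymptotically homogeneous} if there are functions $L_j^\star:\E\to\R$, each positive somewhere, such that
\begin{equation}\label{eq:loss}
t_k^{-1}L_j(t_k\zz_k)\to L_j^\star(\zz)
\quad\text{whenever $t_k\to\infty$ and $\zz_k\to\zz$ in $\E$.}
\end{equation}
For nonempty $\J\subseteq[K]$, put $L=\min_{j\in\J}L_j$ and $H=\min_{j\in\J}L_j^\star$. The stress region, its rescaling and its limit are
\[
\St(u)=\{L\ge u\},\qquad \Gamma_u=u^{-1}\St(u),\qquad \St^\star=\{H\ge1\}.
\]
The losses together with $\J$ form a \emph{regular system} if $\St^\star$ has positive Lebesgue measure, or equivalently if $\nu^\star(\St^\star)>0$.
\end{definition}

For real $\varepsilon$, define
\[
\Gamma^{\varepsilon}:=\{\zz\in\E:H(\zz)+\varepsilon\|\zz\|\ge1\}.
\]
The tolerance $\varepsilon\|\zz\|$ grows with the radius. This is why the next lemma, which answers \textbf{(Q2)}, needs no truncation.

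\begin{lemma}[\textbf{Homogeneous envelope}]\label{lem:env}
Under \eqref{eq:loss}, $H$ is continuous and homogeneous. Let $\rho=(2+\max_\Theta|H|)^{-1}$. For each $\varepsilon\in(0,1]$ and all sufficiently large $u$,
\[
\Gamma^{-\varepsilon}\subseteq\Gamma_u\subseteq\Gamma^{\varepsilon}\subseteq\{\|\zz\|>\rho\}.
\]
\end{lemma}

\section{Characterizing Tail-Preserving Generators}\label{sec:main}
\subsection{The validity criterion}
For a family $\{\XX_u\}_{u>0}$ of random vectors in $\E$, write
\[
\mu_u(B):=u^s\,\PP(u^{-1}\XX_u\in B).
\]
We assume no relation between different members of the family, and they need not have densities.

\begin{definition}[\textbf{Tail preservation}]\label{def:tail}
The family $\{\XX_u\}$ is \emph{tail preserving} if $\mu_u(B)\to\nu^\star(B)$ as $u\to\infty$ for every continuity set $B$, that is, if $\mu_u\to\nu^\star$ in $\boldsymbol M_0$.
\end{definition}

\begin{theorem}[\textbf{The tail-preservation criterion}]\label{thm:main}
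Under Assumption~\ref{as:rv}, the following are equivalent.
\begin{enumerate}
\item[(a)] The family $\{\XX_u\}$ is tail preserving.
\item[(b)] $\PP(\XX_u\in\St(u))\sim\PP(\XX\in\St(u))$ for every regular system.
\item[(c)] With $T$ as in \eqref{eq:T}, $\PP(T(\XX_u)\ge u\cc)\sim\PP(T(\XX)\ge u\cc)$ for every vector $\cc=(c_0,\ldots,c_d)$ of positive rationals.
\end{enumerate}
When they hold, every regular system satisfies
\begin{equation}\label{eq:cond}
u^s\PP(\XX_u\in\St(u))\to\nu^\star(\St^\star),\qquad
\Law\bigl(u^{-1}\XX_u\mid\XX_u\in\St(u)\bigr)\Rightarrow
\frac{\nu^\star(\,\cdot\cap\St^\star)}{\nu^\star(\St^\star)}.
\end{equation}
\end{theorem}

The equivalence of (a) and (b) is Proposition~1 of \citet{GD}, and the weak limit in \eqref{eq:cond} is their Corollary~1. Condition (c) strengthens their converse. A generator that is not tail preserving fails on one of a countable list of regular systems, and the list depends on neither $P$ nor the generator. Each system on the list can also be written as the single loss $\min_jT_j/c_j$.

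\begin{remark}\em
The coordinates $z_j$ themselves would not serve in place of $T$. Positive thresholds see only their positive parts, and the resulting regions may miss $\E$. Adding $2\|\zz\|$ removes both obstacles, and including $T_0$ allows the addition to be undone linearly. Moreover, $\{T\ge(a,\ldots,a)\}=\{\|\zz\|\ge a\}$. The total mass outside a ball is thus one of the quantities tested in (c), so escape of mass needs no separate treatment.
\end{remark}

\subsection{Pareto extrapolation}
Let $\Phi^{(t)}$ be the law of $\Pphi$ given $R>t$, with density $\varphi^{(t)}$. The population SSGEN law agrees with $P$ up to radius $t$. Beyond that radius its polar density is
\[
\fgen^{(t)}(r,\pphi)=\PP(R>t)\,st^sr^{-(s+1)}\varphi^{(t)}(\pphi),\qquad r>t.
\]
Write $f_{R,\Pphi}(r,\pphi)=r^{d-1}f(r\pphi)$ for the true polar density.

\begin{theorem}[\textbf{Population validity}]\label{thm:splice}
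Under Assumption~\ref{as:rv}, for all large $t$,
\[
\sup_{r>t,\ \pphi\in\Theta}
\left|\frac{f_{R,\Pphi}(r,\pphi)}{\fgen^{(t)}(r,\pphi)}-1\right|
\le\frac{2\eta_t}{1-\eta_t}\longrightarrow0 .
\]
If $t(u)\to\infty$ and $t(u)=o(u)$, the SSGEN laws with thresholds $t(u)$ form a tail-preserving family.
\end{theorem}

\section{Limits of Reverse Stress Tests}\label{sec:rst}
A reverse stress test maximizes the density over the stress region, so it calls for a condition on densities. If $\XX_u$ has density $f_u$, put $\Psi_u(\zz)=u^{s+d}f_u(u\zz)$.

\begin{definition}[\textbf{Density preservation}]\label{def:dens}
The family $\{\XX_u\}$ is \emph{density preserving} if
\begin{enumerate}
\item[\textup{(D1)}] $\Psi_{u_k}(\zz_k)\to\varphi^\star(\zz)$ whenever $u_k\to\infty$ and $\zz_k\to\zz\ne\mathbf0$ in $\E$, and
\item[\textup{(D2)}] $\lim_{M\to\infty}\limsup_{u\to\infty}\sup_{\|\zz\|\ge M}\Psi_u(\zz)=0$.
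\end{enumerate}
\end{definition}

Let $V_u=\sup_{\Gamma_u}\Psi_u$ and $V^\star=\sup_{\St^\star}\varphi^\star$, with sets of maximizers $\mathcal Y_u$ and $\mathcal Y^\star$. As in \citet{GD}, we assume that $\mathcal Y_u$ is nonempty for large $u$.

\begin{theorem}[\textbf{Convergence of reverse-stress solutions}]\label{thm:rst}
Under Assumption~\ref{as:rv}, the constant family $\XX_u=\XX$ is density preserving. For every regular system and every density-preserving family, $V_u\to V^\star\in(0,\infty)$. Moreover, every sequence $\zz_k\in\mathcal Y_{u_k}$ with $u_k\to\infty$ is bounded, and its cluster points lie in $\mathcal Y^\star$.
\end{theorem}

Applied to both the true law and a generator, the theorem shows that the ratio of their optimal likelihoods tends to one. If $\mathcal Y^\star$ is a single point, all selections of true and generated solutions converge to it.

\section{Data-Driven Convergence Rates}\label{sec:rate}
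We first give a deterministic bound. Fix $t>0$, $\alpha>0$ and a law $Q$ on $\Theta$. Call a random vector $\YY$ in $\E$ a \emph{$(t,\alpha,Q)$-splice} if $\PP(\|\YY\|>t)>0$ and
\[
\Law\bigl((\|\YY\|/t,\ \YY/\|\YY\|)\bigm|\|\YY\|>t\bigr)=\Par_\alpha\otimes Q.
\]
Write $\Pi_u[\YY]=\Law(u^{-1}\YY\mid\YY\in\St(u))$ for the scaled stress law. If the conditioning event is null, $\Pi_u[\YY]$ may be any probability law.

\begin{proposition}[\textbf{Stability of the stress law}]\label{prop:tv}
Suppose Assumption~\ref{as:rv} holds, and fix a regular system. There are constants $C$ and $u_0$ such that, for all $u\ge u_0$, all $0<t\le\rho u$ and every $(t,\alpha,Q)$-splice $\YY$,
\[
\TV\bigl(\Pi_u[\YY],\Pi_u[\XX]\bigr)\le
C\bigl\{\eta_t+|\alpha-s|+\TV(Q,\Phi^{(t)})\bigr\}.
\]
\end{proposition}

The idea is to condition first on the radius exceeding $\rho u$. After rescaling, this leaves the Pareto product law unchanged, and the stress event is no longer rare.

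Now take $n$ independent observations from $P$, and fix $q\in(0,1)$ and $\tau\ge1$. Let $k_n=\lfloor n^{1-q}\rfloor$, let $t_n$ be the $k_n$th largest observed radius, and let $u_n$ be the $(1-n^{-\tau})$-quantile of $R$. SSGEN computes estimates $\widehat s_n>0$ and $\widehat\Phi_n$ from the exceedances. Given the data, its output $\widehat\XX_n$ is a $(t_n,\widehat s_n,\widehat\Phi_n)$-splice, and its stress law is understood conditionally on the data.

\begin{assumption}[\textbf{Estimation and second-order rates}]\label{as:rates}
For some $m,\ell\in(0,1/2]$ and $\gamma>0$,
\begin{gather*}
|\widehat s_n-s|=O_P(k_n^{-m}),\qquad
\TV(\widehat\Phi_n,\Phi^{(t_n)})=O_P(k_n^{-\ell}),\\
\sup_{r>t,\ \pphi\in\Theta}\bigl|r^{s+d}f(r\pphi)-\varphi^\star(\pphi)\bigr|=O(t^{-\gamma}).
\end{gather*}
\end{assumption}

\begin{theorem}[\textbf{Rate in total variation}]\label{thm:rate}
Under Assumptions~\ref{as:rv} and~\ref{as:rates}, every regular system satisfies
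\[
\TV\bigl(\Pi_{u_n}[\widehat\XX_n],\Pi_{u_n}[\XX]\bigr)
=O_P\bigl(n^{-(1-q)(m\wedge\ell)}+n^{-q\gamma/s}\bigr).
\]
\end{theorem}

\appendix
\section{Proofs of Main Results}

\subsection{Proofs from Section~\ref{sec:setup}}\

\noindent\textbf{Proof of Lemma~\ref{lem:tail}:}
(i) Replacing $t$ by $\lambda t$ in Assumption~\ref{as:rv} gives $\varphi^\star(\lambda\zz)=\lambda^{-(s+d)}\varphi^\star(\zz)$, and hence the polar formula. On the compact set $\Theta$, the positive function $\varphi^\star$ is a uniform limit of continuous functions. It is therefore continuous, and bounded away from $0$ and $\infty$ there. Thus $f(r\pphi)/\varphi^\star(r\pphi)=r^{s+d}f(r\pphi)/\varphi^\star(\pphi)\to1$ uniformly in $\pphi$.

(ii) Let $B\subseteq\{\|\zz\|>a\}$ with $a>0$. The polar formula gives $u^s\nu^\star(uB)=\nu^\star(B)<\infty$. Hence $|u^sP(uB)-\nu^\star(B)|\le\eta_{ua}\,\nu^\star(B)\to0$.

(iii) The set $\{h\ge1\}$ is closed and omits $\mathbf0$. Its boundary lies in $\{h=1\}$, which meets each ray at most once and so is null by the polar formula. \qed

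\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:env}:}
Finite minima preserve \eqref{eq:loss}, so it holds for the pair $(L,H)$. Replacing $t_k$ by $\lambda t_k$ shows that $H$ is homogeneous. If $\zz_k\to\zz$, choose $t_k\ge k$ with $|t_k^{-1}L(t_k\zz_k)-H(\zz_k)|\le1/k$. Then \eqref{eq:loss} gives $H(\zz_k)\to H(\zz)$, so $H$ is continuous. Also $t^{-1}L(t\,\cdot)\to H$ uniformly on the unit ball of $\E$: otherwise the error would stay bounded below along some $t_k\to\infty$ and $\zz_k\to\zz$, contrary to \eqref{eq:loss} and continuity.

Choose $t_0$ so that this uniform error is at most $\varepsilon$ for $t\ge t_0$. Let $u\ge t_0/\rho$ and $\zz\in\E$. Applying the bound with $t=u\max(\|\zz\|,\rho)$ at the point $u\zz/t$ gives
\[
|u^{-1}L(u\zz)-H(\zz)|\le\varepsilon\max(\|\zz\|,\rho).
\]
For $\|\zz\|>\rho$, this places $u^{-1}L(u\zz)$ between $H(\zz)-\varepsilon\|\zz\|$ and $H(\zz)+\varepsilon\|\zz\|$. For $\|\zz\|\le\rho$, all three numbers are at most $(1+\max_\Theta|H|)\rho<1$. The inclusions follow. \qed

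\subsection{Proofs from Section~\ref{sec:main}}\

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}

\noindent\textbf{(a) implies (b) and \eqref{eq:cond}.}
By Lemma~\ref{lem:env}, both $\Gamma_u$ and $\St^\star$ eventually lie between $\Gamma^{-\varepsilon}$ and $\Gamma^{\varepsilon}$. These two are continuity sets by Lemma~\ref{lem:tail}(iii). Hence
\[
\limsup_{u\to\infty}\mu_u(\Gamma_u\,\triangle\,\St^\star)
\le\nu^\star(\Gamma^{\varepsilon}\setminus\Gamma^{-\varepsilon}).
\]
As $\varepsilon\downarrow0$, the right side decreases to $\nu^\star(H=1)=0$. If $B$ is a Borel set with $\nu^\star(\partial B\cap\St^\star)=0$, then $B\cap\St^\star$ is a continuity set, so
\[
\mu_u(B\cap\Gamma_u)=\mu_u(B\cap\St^\star)+o(1)\to\nu^\star(B\cap\St^\star).
\]
The case $B=\E$ gives $\mu_u(\Gamma_u)\to\nu^\star(\St^\star)\in(0,\infty)$, and division gives \eqref{eq:cond}. The constant family $\XX$ is tail preserving by Lemma~\ref{lem:tail}(ii), so it has the same limit. This proves (b).

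\smallskip
\noindent\textbf{(b) implies (c).}
The losses $T_j/c_j$, $0\le j\le d$, are continuous and homogeneous, so they satisfy \eqref{eq:loss} and are their own limits. Since $T_j(\zz)\ge\|\zz\|$, their limiting stress region contains $\{\zz\in\E:\|\zz\|\ge\max_jc_j\}$. They therefore form a regular system.

\smallskip
\noindent\textbf{(c) implies (a).}
By (c) and Lemma~\ref{lem:tail}(ii), every positive rational $\cc$ satisfies
\begin{equation}\label{eq:orth}
\mu_u(T\ge\cc)\to\nu^\star(T\ge\cc)<\infty .
\end{equation}
Let $I=\prod_{j=0}^d[a_j,b_j)$ be a box with positive rational endpoints. Expanding
\[
\mathbf1\{T\in I\}=\prod_{j=0}^d\bigl(\mathbf1\{T_j\ge a_j\}-\mathbf1\{T_j\ge b_j\}\bigr)
\]
and applying \eqref{eq:orth} to each term gives $\mu_u(T\in I)\to\nu^\star(T\in I)$.

Next let $G=U\cap\E$, where $U\subseteq\R^d\setminus\{\mathbf0\}$ is open. Since $z_j=T_j-2T_0$, we have $G=\{T\in O\}$ for the open set
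\[
O=\bigl\{\yy\in(0,\infty)^{d+1}:(y_1-2y_0,\ldots,y_d-2y_0)\in U\bigr\}.
\]
This set is a countable disjoint union of boxes as above: take the maximal half-open dyadic cubes of side at most one whose closures lie in $O$. Summing over finitely many of them, and then taking the supremum, gives
\begin{equation}\label{eq:open}
\liminf_{u\to\infty}\mu_u(G)\ge\nu^\star(G).
\end{equation}

Finally, let $B$ be a continuity set. Choose a rational $a>0$ with $\operatorname{cl}B\subseteq\{\|\zz\|>a\}$. Taking $G=\operatorname{int}B$ in \eqref{eq:open} gives $\liminf_u\mu_u(B)\ge\nu^\star(B)$. Now take $G=\{\|\zz\|>a\}\setminus\operatorname{cl}B$, so that $\mu_u(B)\le\mu_u(\|\zz\|\ge a)-\mu_u(G)$. By \eqref{eq:orth} with $\cc=(a,\ldots,a)$ and by \eqref{eq:open},
\[
\limsup_{u\to\infty}\mu_u(B)\le\nu^\star(\|\zz\|\ge a)-\nu^\star(G)=\nu^\star(B),
\]
because $\partial B$ and the sphere of radius $a$ are $\nu^\star$-null. This proves (a). \qed

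\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:splice}:}
For $r>t$, the density $f_{R,\Pphi}(r,\pphi)$ lies between the two values $(1\pm\eta_t)r^{-(s+1)}\varphi^\star(\pphi)$. Integrating these bounds shows that
\[
\fgen^{(t)}(r,\pphi)=st^sr^{-(s+1)}\int_t^\infty f_{R,\Pphi}(y,\pphi)\,dy
\]
lies between the same two values. This gives the ratio bound. If $B$ is a continuity set, then $uB\subseteq\{r>t(u)\}$ for large $u$. The bounds on $\fgen^{(t(u))}$ then give $|\mu_u(B)-\nu^\star(B)|\le\eta_{t(u)}\,\nu^\star(B)\to0$. \qed

\subsection{Proofs from Section~\ref{sec:rst}}\

\noindent\textbf{Proof of Theorem~\ref{thm:rst}:}
For the constant family, $|\Psi_u/\varphi^\star-1|\le\eta_{ua}$ on $\{\|\zz\|>a\}$ for each $a>0$. Lemma~\ref{lem:tail}(i) then gives (D1) and (D2).

Now take any density-preserving family. The set $\St^\star$ is nonempty and bounded away from $\mathbf0$, so $0<V^\star<\infty$. If $\zz\in\St^\star$ and $\lambda>1$, then $\lambda\zz\in\Gamma^{-\varepsilon}$ for small $\varepsilon$, and hence $\lambda\zz\in\Gamma_u$ for large $u$. By (D1), $\liminf_uV_u\ge\varphi^\star(\lambda\zz)$. Letting $\lambda\downarrow1$ and taking the supremum over $\zz$ gives $\liminf_uV_u\ge V^\star>0$.

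By this bound and (D2), any sequence $\zz_k\in\mathcal Y_{u_k}$ with $u_k\to\infty$ is bounded. A cluster point $\zz$ belongs to every closed set $\Gamma^\varepsilon$, $0<\varepsilon\le1$, and hence to $\St^\star$. Along a subsequence converging to $\zz$, (D1) gives
\[
V^\star\le\lim_kV_{u_k}=\lim_k\Psi_{u_k}(\zz_k)=\varphi^\star(\zz)\le V^\star .
\]
Thus $\zz\in\mathcal Y^\star$. Every sequence $u_k\to\infty$ has such a subsequence, so $V_u\to V^\star$. \qed

\subsection{Proofs from Section~\ref{sec:rate}}\

\noindent\textbf{Proof of Proposition~\ref{prop:tv}:}
If probability measures satisfy $M\ge(1-\delta)N$ with $\delta\ge0$, then $\TV(M,N)\le\delta$. We use this twice. First, for $\alpha\le\beta$ the densities show that $\Par_\alpha\ge(\alpha/\beta)\Par_\beta$. Hence $\TV(\Par_\alpha,\Par_s)\le|\alpha-s|/s$ for all $\alpha>0$.

Second, let $M_v=\Law((R/v,\Pphi)\mid R>v)$, and let $\Phi^\star$ be the law on $\Theta$ with density proportional to $\varphi^\star$. When $\eta_v<1$, the density of $M_v$ with respect to $\Par_s\otimes\Phi^\star$ is at least $(1-\eta_v)/(1+\eta_v)\ge1-2\eta_v$. Hence
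\[
\TV(M_v,\Par_s\otimes\Phi^\star)\le2\eta_v,
\]
and this is trivially true when $\eta_v\ge1$. Taking $v=t$ and passing to angular marginals gives $\TV(\Phi^{(t)},\Phi^\star)\le2\eta_t$.

Put $M=M_{\rho u}$ and $N=\Par_\alpha\otimes Q$. Since $\eta_{\rho u}\le\eta_t$, the triangle inequality gives
\[
D:=\TV(M,N)\le4\eta_t+|\alpha-s|/s+\TV(Q,\Phi^{(t)}).
\]
Let $A=\{(y,\pphi):\rho y\pphi\in\Gamma_u\}$. For large $u$, Lemma~\ref{lem:env} gives $A\subseteq\{y>1\}$. Since $\rho u\ge t$, the law of $(\|\YY\|/(\rho u),\YY/\|\YY\|)$ given $\|\YY\|>\rho u$ is $N$. Thus $\Pi_u[\XX]$ and $\Pi_u[\YY]$ are the images of $M(\cdot\mid A)$ and $N(\cdot\mid A)$ under $(y,\pphi)\mapsto\rho y\pphi$. By \eqref{eq:cond} for the constant family and Lemma~\ref{lem:tail}(ii),
\[
M(A)=\frac{\PP(\XX\in\St(u))}{\PP(R>\rho u)}\to\frac{\nu^\star(\St^\star)}{\nu^\star(\|\zz\|>\rho)}>0 .
\]
If $N(A)>0$, then for Borel $B\subseteq A$,
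\[
|M(B\mid A)-N(B\mid A)|
=\frac{\bigl|M(B)-N(B)+N(B\mid A)\{N(A)-M(A)\}\bigr|}{M(A)}
\le\frac{2D}{M(A)}.
\]
If $N(A)=0$, then $D\ge M(A)$, so $2D/M(A)$ still bounds the total variation. As $M(A)$ does not depend on $(t,\alpha,Q)$, the claim follows. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rate}:}
Lemma~\ref{lem:tail}(ii) gives $\PP(R>x)\sim\kappa x^{-s}$, where $\kappa=\nu^\star(\|\zz\|>1)>0$. Hence $u_n\sim(\kappa n^\tau)^{1/s}$. For fixed $x>0$, the number $N_n(x)$ of observed radii that are at least $xn^{q/s}$ is binomial, with mean asymptotic to $\kappa x^{-s}k_n\to\infty$. By Chebyshev's inequality, $N_n(x)/k_n\to\kappa x^{-s}$ in probability. Since $t_n\ge xn^{q/s}$ exactly when $N_n(x)\ge k_n$, we obtain $t_n/n^{q/s}\to\kappa^{1/s}$ in probability.

As $q<\tau$, it follows that $\PP(t_n\le\rho u_n)\to1$. On this event Proposition~\ref{prop:tv} applies to the realized values $(t_n,\widehat s_n,\widehat\Phi_n)$ for large $n$. Assumption~\ref{as:rates} and $\min_\Theta\varphi^\star>0$ give $\eta_t=O(t^{-\gamma})$. The three terms in the bound are therefore $O_P(n^{-q\gamma/s})$, $O_P(k_n^{-m})$ and $O_P(k_n^{-\ell})$, which gives the stated rate. \qed

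\end{document}
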